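\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Short Proof of Strong Consistency for \\ Speed-up Parameter Estimation with Malleable Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a multicore system serving two classes of \emph{malleable} jobs, whose speed-up parameters have to be inferred from the departure process. A theorem of Bodas, Dorsman, Mandjes and Ravner states that the maximum likelihood estimators are strongly consistent under a fixed allocation policy. Their proof cuts the sample path into regeneration cycles and invokes a uniform strong law of large numbers.

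\medskip

\noindent
We give a one-page proof from the strong law for a Poisson process and the inequality $\log(1+u)\le u$. It uses no regeneration cycles, ergodic theorem or uniform strong law, and it needs only continuity in the parameter instead of a Lipschitz condition. We also state explicitly the identifiability condition on which the last step of the original proof rests, and show that it cannot be omitted.

\medskip

\noindent
{\sc Keywords.} Malleable jobs $\circ$ Speed-up functions $\circ$ Maximum likelihood $\circ$ Strong consistency
\end{abstract}

\section{Introduction}

The subject of this paper is the estimation of \emph{speed-up functions}, which describe how fast a parallelizable job runs on a given number of cores. Since extra cores bring diminishing returns \cite{amdahl}, a scheduler needs these functions to divide its cores well. For \emph{malleable} jobs, whose allocation may be revised while they run, the scheduling problem with known speed-up functions is studied in, e.g., \cite{berg,li}. Bodas, Dorsman, Mandjes and Ravner \cite{BDMR} let the speed-up function of each job class depend on an unknown parameter, which they estimate by maximum likelihood. Their main result \cite[Theorem 3.1]{BDMR} is that the estimators converge almost surely to the true values under a fixed policy.

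The proof in \cite{BDMR} follows an approach developed for queues with unobserved balking \cite{BMR,IRM}. The data of each regeneration cycle are collected in a random vector, and the log-likelihood is written as a sum of i.i.d.\ functions of these vectors. The functions are shown to have an integrable Lipschitz constant, so that the uniform strong law of Andrews \cite{andrews} applies. A Kullback--Leibler argument then locates the maximum of the limit. We know of no other proof of this theorem in the literature.

A second relevant line of work concerns inference for finite Markov chains. Writing the likelihood in terms of jump counts and occupation times is classical \cite{albert,billingsley}. The standard consistency argument in that setting uses ergodicity to find the limit of the normalized log-likelihood, shows that this limit has a unique maximum, and transfers the convergence to the maximizers. A recent instance, for birth-death processes, is \cite{LGK}.

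The contribution of this paper is twofold. First, we prove the theorem without finding any limit of the log-likelihood, or even of the fraction of time spent in a state. The estimator is at least as likely as the true parameter, and this fact alone yields the inequality \eqref{eq:key}. Its left side is the squared error of the fitted square-root departure rates, weighted by occupation times that grow linearly. Its right side grows sublinearly, so the error must vanish. Second, we clarify the role of identifiability. Under the hypotheses listed in \cite{BDMR}, the fitted departure rates always converge. To pass from rates to parameters one needs identifiability, which is asserted in the proof in \cite{BDMR} but does not follow from those hypotheses; see Remark~\ref{rem:ident}.

The individual tools are not new. The construction of a chain from Poisson clocks is a random time change \cite{kurtz}, and comparing entrances to a state with exits from it is a staple of sample-path analysis \cite{ES}. Inequality \eqref{eq:key} is an elementary version of the Hellinger-distance approach to maximum likelihood, developed for counting processes by van de Geer \cite{vdG}. Proving convergence of the fitted model first, and of the parameter afterwards, follows Rao's treatment of the multinomial distribution \cite{rao}. That the likelihood identifies only the dynamics under the policy in use is well known in adaptive control \cite{BV}.

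Section~\ref{sec:model} describes the model. Section~\ref{sec:estimation} introduces the estimator, and then states and proves the theorem. Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

In this section we recall the model of \cite{BDMR} and its assumptions.

The system has $c>1$ cores. Jobs of classes 1 and 2 arrive in independent Poisson streams of rates $\lambda\alpha$ and $\lambda(1-\alpha)$, where $\lambda>0$ and $0<\alpha<1$. Job sizes are independent and exponential with known rate $\mu>0$. A class-$i$ job holding $z\in[0,c]$ cores is served at speed $s_i(z;p_i)\ge0$. The function $s_i$ is known, and the parameter $p_i\in[0,1]$ is not. One has $s_i(z;p)=z$ for $z\le1$, while $s_i(\cdot\,;p)$ is nondecreasing and concave on $(1,c]$. Our proof does not use these shape conditions.

\begin{example}\label{ex:speedup}
The two families considered in \cite{BDMR} are Amdahl's law $s(z;p)=(1-p+p/z)^{-1}$ and the power law $s(z;p)=z^p$, both for $z\ge1$.
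\end{example}

The first assumption below weakens the Lipschitz condition \cite[Assumption 2.2]{BDMR}, and the second is \cite[Assumption 3.4]{BDMR}.

\begin{ass}\label{ass:cont}
For $i=1,2$ and each $z\in[0,c]$, the map $p\mapsto s_i(z;p)$ is continuous on $[0,1]$.
\end{ass}

\begin{ass}\label{ass:max}
An arriving job is lost if it finds $n_{\max}\ge1$ jobs of its own class in the system.
\end{ass}

The numbers of jobs of the two classes at time $t$ form a vector $X(t)$ in the finite set $\mathcal S=\{0,\dots,n_{\max}\}^2$. In state $x=(x_1,x_2)$, a policy $\pi:\mathcal S\to[0,1]$ gives $c_1(x)=c\,\pi(x)$ cores to class 1 and $c_2(x)=c-c_1(x)$ cores to class 2. Jobs of the same class receive equal shares. With parameter value $p$, class-$i$ jobs therefore depart at rate
\begin{equation}\label{eq:rate}
\delta^{(i)}_x(p)=
\begin{cases}
x_i\,\mu\,s_i\big(c_i(x)/x_i;\,p\big), & x_i>0,\\
0, & x_i=0.
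\end{cases}
\end{equation}
Thus $X$ is a continuous-time Markov chain. We denote its transition rates under the true parameters by $q_{xy}$, for $x\ne y$.

The policies in the class $\Pi$ of \cite{BDMR} starve neither class and make the system regenerative, the regeneration epochs being the moments at which it empties. For such a policy \emph{$X$ is irreducible}. Indeed, since $0<\alpha<1$, arrivals alone lead from the empty state to any other state. As the system almost surely empties again, every state also leads back to the empty one. This is the only property of $\Pi$ that we use.

\section{Estimation procedure}\label{sec:estimation}

In this section we define the estimator and establish its consistency. The system is observed on a window $[0,t_n]$ containing $n$ jobs in total. It is immaterial whether arrivals or departures are counted, as we only use that $t_n\to\infty$.

Fix a class $i$, and write $\delta_x$ for $\delta_x^{(i)}$. Let $\widetilde D_1<\dots<\widetilde D_{M_i}$ be the observed class-$i$ departure epochs, and let $\tau$ be the last of them (with $\tau=0$ if there are none). Let $T_x(t)$ be the time spent in state $x$ during $[0,t]$, and $N_x(t)$ the number of class-$i$ departures from state $x$ in that period. The log-likelihood of the inter-departure times \cite[Equation (3.5)]{BDMR} is
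\begin{align}
\ell(p)&=\sum_{j=1}^{M_i}\log\delta_{X(\widetilde D_j-)}(p)-\int_0^\tau\delta_{X(u)}(p)\,\mathrm du\notag\\
&=\sum_{x\in\mathcal S}\Big(N_x(\tau)\log\delta_x(p)-T_x(\tau)\,\delta_x(p)\Big).\label{eq:ell}
\end{align}
The second line groups the terms by state, with the convention $0\log0=0$. The estimator $\widehat p_i$ is any maximizer of $\ell$ over $[0,1]$. One exists because $\ell:[0,1]\to[-\infty,\infty)$ is continuous. The dependence of $M_i$, $\tau$, $\ell$ and $\widehat p_i$ on $n$ is suppressed.

We call $p_i$ \emph{identifiable} if no other $p\in[0,1]$ satisfies $\delta_x(p)=\delta_x(p_i)$ for all $x\in\mathcal S$. In other words, no other parameter value defines the same Markov chain.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $\pi\in\Pi$, and let Assumptions~\ref{ass:cont} and~\ref{ass:max} hold. Then, almost surely, for $i=1,2$ and every choice of maximizers, as $n\to\infty$:
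\begin{enumerate}
\item[(a)] $M_i\to\infty$;
\item[(b)] $\delta^{(i)}_x(\widehat p_i)\to\delta^{(i)}_x(p_i)$ for every $x\in\mathcal S$;
\item[(c)] $\widehat p_i\to p_i$, provided that $p_i$ is identifiable.
\end{enumerate}
\end{theorem}

\begin{remark}[On identifiability]\label{rem:ident}
The proviso in (c) is absent from the statement of \cite[Theorem 3.1]{BDMR}, but it is used in the proof. The last step there asserts that $p_i$ is the unique maximizer of the limiting log-likelihood. This implies our condition, since equal rates give equal likelihoods.

Without the proviso the statement is false. Take Amdahl's law with $c=2$ and $\pi\equiv\frac12$. Each class then forms an M/M/1/$n_{\max}$ queue, so $\pi\in\Pi$ and all hypotheses listed in \cite{BDMR} hold. However, no job ever has more than one core, so $\ell$ is constant and every $p$ is a maximizer. In general, two parameter values with the same rates give the data the same law, and no estimator can be consistent at both. The proviso is thus necessary and sufficient for consistency throughout the parameter range.

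For $z>1$, both families in Example~\ref{ex:speedup} are strictly increasing in $p$. For them, $p_i$ is identifiable exactly when a class-$i$ job gets more than one core in some state. This is automatic if a job that is alone in the system gets all the cores.\hfill$\spadesuit$
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

The proof has two steps. Lemma~\ref{lem:paths}, which does not involve the likelihood, controls the jump counts and occupation times. The theorem then follows by rearranging the inequality $\ell(\widehat p_i)\ge\ell(p_i)$. Let $N_{xy}(t)$ denote the number of jumps from $x$ to $y$ during $[0,t]$.

\begin{lemma}\label{lem:paths}
Almost surely, for all states $x\ne y$,
\begin{gather}
N_{xy}(t)=q_{xy}T_x(t)+o(t)\quad\text{as }t\to\infty,\label{eq:counts}\\
\liminf_{t\to\infty}\,T_y(t)/t>0.\label{eq:times}
\end{gather}
\end{lemma}

\begin{proof}
Take independent Poisson processes $P_{xy}$ with rates $q_{xy}$. Let the clock of $P_{xy}$ run only while the system is in state $x$, and let each of its points trigger a jump to $y$. By the memoryless property this constructs the chain $X$, and $N_{xy}(t)=P_{xy}(T_x(t))$. By the strong law, almost surely, for each $\varepsilon>0$ there is a finite $C$ such that $|P_{xy}(u)-q_{xy}u|\le C+\varepsilon u$ for all $u\ge0$. Taking $u=T_x(t)\le t$ gives \eqref{eq:counts}.

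Between two entrances to $y$ there is an exit from $y$, so $N_{xy}(t)\le1+\sum_{w\ne y}N_{yw}(t)$. By \eqref{eq:counts},
\[
q_{xy}T_x(t)\le T_y(t)\sum_{w\ne y}q_{yw}+o(t).
\]
Suppose that $T_y(t)/t\to0$ along some sequence $t\to\infty$. Along that sequence, $T_x(t)/t\to0$ for every $x$ with $q_{xy}>0$, and by iteration for every $x$ that leads to $y$. By irreducibility these are all the states, which contradicts $\sum_xT_x(t)=t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a class $i$ and a sample path on which Lemma~\ref{lem:paths} holds; the rest of the argument is deterministic. Put
\[
a_x=\sqrt{\delta_x(p_i)},\qquad d_x=\sqrt{\delta_x(\widehat p_i)}-a_x.
\]
The $a_x$ are constants, and the errors $d_x$ are bounded uniformly in $n$ by Assumption~\ref{ass:cont}. For class-$i$ departures, \eqref{eq:counts} reads $N_x(t)=a_x^2T_x(t)+o(t)$.

(a) By irreducibility, some state $x$ has $a_x>0$. Then $M_i\ge N_x(t_n)\to\infty$ by \eqref{eq:counts} and \eqref{eq:times}. Bounded time intervals contain finitely many jumps, so also $\tau\to\infty$.

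(b) Consider the contribution of state $x$ to $\ell(\widehat p_i)-\ell(p_i)$ in \eqref{eq:ell}. If $a_x=0$, then $N_x(\tau)=0$, and the contribution is $-T_x(\tau)d_x^2$. If $a_x>0$, then $\log(1+u)\le u$ bounds it as follows:
\[
2N_x(\tau)\log\Big(1+\frac{d_x}{a_x}\Big)-T_x(\tau)\big(2a_xd_x+d_x^2\big)
\le\frac{2d_x}{a_x}\Big(N_x(\tau)-a_x^2T_x(\tau)\Big)-T_x(\tau)d_x^2.
\]
Since $\widehat p_i$ maximizes $\ell$, the contributions have a nonnegative sum. Hence
\begin{equation}\label{eq:key}
\sum_{x\in\mathcal S}T_x(\tau)\,d_x^2\le\sum_{x:\,a_x>0}\frac{2d_x}{a_x}\Big(N_x(\tau)-a_x^2T_x(\tau)\Big).
\end{equation}
The right side is $o(\tau)$ by \eqref{eq:counts}, while each $T_x(\tau)/\tau$ is eventually bounded away from zero by \eqref{eq:times}. Therefore $d_x\to0$ for every $x$, which is (b).

(c) By (b) and continuity, every limit point $p$ of $\widehat p_i$ satisfies $\delta_x(p)=\delta_x(p_i)$ for all $x$. If $p_i$ is identifiable, it is thus the only limit point. As $[0,1]$ is compact, $\widehat p_i\to p_i$.
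\end{proof}

\begin{remark}[Rate of convergence]
Inequality \eqref{eq:key} also yields a rate. The law of the iterated logarithm gives $P_{xy}(u)-q_{xy}u=O(\sqrt{u\log\log u})$ almost surely, so the error in \eqref{eq:counts} is $O(\sqrt{t\log\log t})$. With $d=\max_x|d_x|$, \eqref{eq:times} and \eqref{eq:key} give $\tau d^2\le d\cdot O(\sqrt{\tau\log\log\tau})$. For the families in Example~\ref{ex:speedup} and fixed $z>1$, the derivative of $\sqrt{s(z;p)}$ in $p$ has a positive lower bound on $[0,1]$. For these families, an identifiable $p_i$ therefore satisfies
\[
|\widehat p_i-p_i|=O(d)=O\Big(\sqrt{(\log\log\tau)/\tau}\Big)
\]
almost surely.\hfill$\spadesuit$
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived strong consistency of the speed-up estimators of \cite{BDMR} from a single pathwise inequality, with the Poisson strong law as the only limit theorem. The same proof covers any finite number of job classes and any compact metric parameter space.

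The policy was kept fixed throughout, as it is in the theorem of \cite{BDMR}. When data from successively updated policies are pooled, as in Algorithm 1b of that paper, infinitely many different allocations may occur. The likelihood then no longer reduces to a fixed finite sum as in \eqref{eq:ell}, and we make no claim about that case.

\end{document}
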